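# The Optimal Dependence on the Link Condition Number in Corrupted Generalized Linear Bandits under Heavy-tailed Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

For generalized linear bandits with finite-variance noise and adversarial corruption, Yu et al. [2025] proved the regret bound $\widetilde O(d\rho(\sqrt V+C+1))$. Here $V$ is the cumulative variance, $C$ is the corruption level, and $\rho$ is the ratio of the largest to the smallest slope of the link. Under the same assumptions, we determine the minimax regret up to logarithmic factors. For $d\ge2$, $C\ge1$ and every horizon above a polynomial threshold, it is

$$\widetilde\Theta\Big(d\,\rho^{\frac d{d+4}}\sqrt V+d\,\rho^{\frac d{d+2}}\,(\sqrt V+C)^{\frac d{d+2}}\,C^{\frac2{d+2}}\Big).$$

Thus the dependence on $\rho$ is sublinear in every fixed dimension, and noise and corruption together can cost polynomially more than the sum of their separate costs. For the logistic link in fixed dimension, the same algorithm reduces the coefficient of $C$ from $\rho$ to $(\log\rho)^{d/2}$, and this exponent is also optimal.

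## 1 INTRODUCTION

Generalized linear bandits model the mean reward as a known increasing function of a linear predictor [Filippi et al., 2010]. In the robust version of Yu et al. [2025], the learner picks $\phi_t\in D_t\subset\mathbb R^d$ and receives

$$y_t=f(\langle\phi_t,\theta^*\rangle)+\epsilon_t+c_t,$$

where $\epsilon_t$ is noise of variance at most $\nu_t^2$ and $c_t$ is a corruption. Performance is measured by

$$\mathrm{Reg}(T)=\sum_{t=1}^T\Big[\max_{\phi\in D_t}f(\langle\phi,\theta^*\rangle)-f(\langle\phi_t,\theta^*\rangle)\Big].$$

Their algorithm, GAdaOFUL, attains the rate of linear bandits multiplied by $\rho=K/k$, where $k\le f'\le K$. This leaves three questions.

- **The condition number:** The factor $\rho$ can be exponential in the parameter norm. For general links, known bounds with changing decision sets pay it in full [Ye et al., 2023, 2025, Zheng et al., 2026b]. Is that necessary?
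- **Smooth links:** Self-concordance removes $\rho$ from the leading stochastic term [Faury et al., 2020, Zheng et al., 2026a]. It remains in the corruption term of Kim et al. [2026], whose upper and lower bounds differ by this factor. Can it be reduced there?
- **Additivity:** Existing bounds add a noise term to a corruption term. Does the optimal regret have this form?

**Our Contributions.** Write $V=\sum_t\nu_t^2$ and

$$\Psi(V,C)=\rho^{\frac d{d+4}}\sqrt V+\rho^{\frac d{d+2}}(\sqrt V+C)^{\frac d{d+2}}C^{\frac2{d+2}}.$$

We prove the upper bound $\widetilde O(d\,\Psi(V,C+1))$ and, for $C\ge1$, a matching lower bound. Our algorithm, ShortlistUCB, rests on two ideas.

- **Counting optimistic errors:** At relative accuracy $\zeta$, only about $\zeta^{-(d+1)/2}$ pairs of an arm and an optimistic parameter are essentially different. Each pair can mislead the learner for a limited time, whatever the value of $k$.
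- **Removing one dimension:** Positive rescaling of a parameter does not change its best arm. A search among nearly optimistic arms exploits this and lowers the count to the optimal $\zeta^{-d/2}$.

**Table 1:** Regret bounds up to logarithmic factors, for $C\ge1$. In the third row, $V_\star$ is the cumulative variance of the optimal arms, and the dispersion and other link constants are suppressed.

| Method | Link | Noise | Corruption | Regret |
|---|---|---|---|---|
| Ye et al. [2023] | general | sub-Gaussian | ✓ | $d\rho\sqrt T+d\rho^2C$ |
| Ye et al. [2025] | general | known variance, large range | ✗ | $d\rho\sqrt V+d^2\rho^2$ |
| Kim et al. [2026] | self-concordant | exponential family | ✓ | $d\sqrt{V_\star}+d^2\rho+d\rho C$ |
| Yu et al. [2025] | general | finite variance | ✓ | $d\rho(\sqrt V+C)$ |
| Corollary 4 | general | finite variance | ✓ | $d\,\Psi(V,C)$ |
| Theorem 6 (lower bound) | general | finite variance | ✓ | $d\,\Psi(V,C)$ |

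## 2 PRELIMINARIES

**Notation.** Throughout, $d,T\ge2$ and $\delta\in(0,1/2)$. We write $X\lesssim Y$ if $X\le c\,(d\log(dT/\delta))^{c}\,Y$ for an absolute constant $c$. The notation $\widetilde O$ hides only an absolute power of $\log(dT\rho/\delta)$.

**Generalized Linear Models.** As in Yu et al. [2025], we assume $\|\theta^*\|\le B$ and $\|\phi\|\le L$ for all arms. The known link is differentiable, with $0<k\le f'\le K$ on $[-BL,BL]$. We rescale the vectors and measure rewards in units of $KBL$, so that

$$B=L=K=1,\qquad 1/\rho\le f'\le1\ \text{ on }[-1,1].$$

We extend $f$ continuously by constants outside $[-1,1]$.

**Heavy-Tailed Noise.** We assume $\mathbb E[\epsilon_t\mid\mathcal F_{t-1}]=0$ and $\mathbb E[\epsilon_t^2\mid\mathcal F_{t-1}]\le\nu_t^2$. The field $\mathcal F_{t-1}$ contains the past, the learner's random draws in round $t$, $\phi_t$ and $\nu_t$. The value $\nu_t$ may depend on the chosen arm and is revealed with $y_t$.

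**Adversarial Corruption.** The adversary may choose $c_t$ after seeing $\phi_t$ and $\epsilon_t$, subject to $\sum_t|c_t|\le C$ for a known $C$. Put $\bar C=C+1$.

**Problem Setting.** The decision sets are predetermined, nonempty and compact, and $D_t$ is revealed in round $t$. We abbreviate

$$f_t(\theta)=f(\langle\phi_t,\theta\rangle),\qquad J_t(\theta)=\max_{x\in D_t}\langle x,\theta\rangle.$$

## 3 THE SHORTLISTUCB METHOD

Let $n=\lceil\log_2T\rceil+1$ and $\Lambda=\{1,\frac12,\dots,2^{1-n}\}$. Let $\Theta_1$ consist of the points of $(dT)^{-1}\mathbb Z^d$ in the unit ball, so $|\Theta_1|\le(3dT)^d$.

**Pairwise Huber tests.** Let $\psi$ clip its argument to $[-1,1]$. At scale $\Delta\in\Lambda$, round $s$ has weight

$$w_s(\Delta)=\frac{\Delta^2}{\nu_s^2+\bar C\Delta}\le1 .$$

For $\theta,\theta'\in\Theta_1$, let $\chi_s$ be the sign of $f_s(\theta)-f_s(\theta')$ if this difference has magnitude at least $\Delta$, and $0$ otherwise. Define

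$$M_t(\theta,\theta',\Delta)=\sum_{s\le t}w_s(\Delta)|\chi_s|,$$

$$Q_t(\theta,\theta',\Delta)=\sum_{s\le t}\chi_s\,\psi\Big(\frac{w_s(\Delta)}{4\Delta}\Big[y_s-\frac{f_s(\theta)+f_s(\theta')}2\Big]\Big).$$

With $\beta=1+\log(2n|\Theta_1|/\delta)$, the confidence sets are

$$\Theta_{t+1}=\big\{\theta\in\Theta_t:\ Q_t(\theta,\theta',\Delta)\ge\tfrac1{16}M_t(\theta,\theta',\Delta)-\beta\ \text{ for all }\theta'\in\Theta_1,\ \Delta\in\Lambda\big\}.\tag{1}$$

This construction follows estimation by tests [Birgé, 1983] and the truncation method of Catoni [2012]. Ye et al. [2025] use related pairwise comparisons in bandits.

**Algorithm description.** Define the optimistic value and the width of an arm by

$$U_t(x)=\max_{\theta\in\Theta_t}\langle x,\theta\rangle,\qquad W_t(x)=U_t(x)-\min_{\theta\in\Theta_t}\langle x,\theta\rangle.$$

Let $u_t=\max_{D_t}U_t$, $\ell_t=\max_{D_t}(U_t-W_t)$ and $g_t=u_t-\ell_t$. For $j\in[n]$, the $j$-th level and shortlist are

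$$z_{t,j}=u_t-\frac{j\,g_t}{8dn},\qquad A_{t,j}=\{x\in D_t:U_t(x)\ge z_{t,j}\}.$$

For $(\Delta,\mu)\in\Lambda^2$, call $\theta\in\Theta_t$ *awake at level $j$* if

$$f(J_t(\theta)-\mu)\ge f(z_{t,j})+\Delta.\tag{2}$$

Say that $x$ *serves* $\theta$ if $\langle x,\theta\rangle\ge J_t(\theta)-\mu$.

**Algorithm 1 (ShortlistUCB).** For each $(\Delta,\mu)\in\Lambda^2$, initialize $p_{\Delta,\mu}$ to the uniform distribution on $\Theta_1$. In round $t$, play arbitrarily if $\Theta_t$ is empty. Otherwise:

1. Draw $j_t\in[n]$ with $\mathbb P(j_t\ge j)=2^{1-j}$.
2. Independently draw a mode. It is "width" with probability $1/2$, and otherwise a uniform pair $(\Delta,\mu)\in\Lambda^2$.
3. In mode "width", or if no parameter is awake at level $j_t$, play an arm of largest width in $A_{t,j_t}$.
4. Otherwise, play the arm in $A_{t,j_t}$ that serves the largest fraction $\pi_t$ of the $p_{\Delta,\mu}$-mass of the awake parameters. After observing $\nu_t$, multiply the mass of each awake $\theta$ by
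$$\frac{1-\frac12w_t(\Delta)\mathbf 1\{\phi_t\text{ serves }\theta\}}{1-\frac12w_t(\Delta)\pi_t}.$$
5. Compute $\Theta_{t+1}$ by (1).

Step 4 is a sleeping-experts update [Freund et al., 1997]. It discounts noisy pulls, which matters because the variance can depend on the arm.

**Parameter selection.** The algorithm is not tuned to $\rho$ or $V$. For finite decision sets its running time is polynomial in $(dT)^d$ and the number of arms. It is therefore polynomial only for fixed $d$.

## 4 REGRET ANALYSIS

### 4.1 NON-CORRUPTED CASE

**Theorem 1.** *If $C=0$, then with probability at least $1-\delta$, Algorithm 1 satisfies*

$$\mathrm{Reg}(T)\lesssim\rho^{\frac d{d+4}}\sqrt V+\big(\rho(1+\sqrt V)\big)^{\frac d{d+2}}.$$

This is the case $C=0$ of Theorem 3 below. The coefficient of $\sqrt V$ falls from $\rho$ to $\rho^{1/3}$ when $d=2$, and to $\rho^{1/2}$ when $d=4$.

### 4.2 CORRUPTED CASE

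Round the coordinates of $\theta^*$ toward zero to obtain $\theta^\circ\in\Theta_1$ with $\|\theta^\circ-\theta^*\|\le1/T$.

**Theorem 2.** *With probability at least $1-\delta/2$, for every $t\le T$ we have $\theta^\circ\in\Theta_t$ and*

$$\sum_{s\le t}w_s(\Delta)\,\mathbf 1\{|f_s(\theta)-f_s(\theta^\circ)|\ge\Delta\}\le17\beta\qquad\text{for all }\theta\in\Theta_t,\ \Delta\in\Lambda.$$

**Theorem 3.** *With probability at least $1-\delta$, Algorithm 1 satisfies $\mathrm{Reg}(T)\lesssim\Psi(V,\bar C)$.*

**Corollary 4.** *Run Algorithm 1 if $d\le\log\rho$, and GAdaOFUL otherwise. With probability at least $1-\delta$,*

$$\mathrm{Reg}(T)=\widetilde O\Big(d\,\rho^{\frac d{d+4}}\sqrt V+d\,\rho^{\frac d{d+2}}(\sqrt V+\bar C)^{\frac d{d+2}}\bar C^{\frac2{d+2}}\Big).$$

*In the original units, the same bound holds with $\bar C=C+KBL$.*

*Proof.* If $d\le\log\rho$, the factor hidden in Theorem 3 is polylogarithmic. Otherwise $\Psi(V,\bar C)\ge e^{-4}\rho(\sqrt V+\bar C)$. In that case we use Yu et al. [2025, Theorem 4 and Corollary 5]: in the setting of Section 2, GAdaOFUL has regret $\widetilde O(d\rho(\sqrt V+\bar C))$ with probability at least $1-\delta$. ∎

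Algorithm 1 also adapts to smoothness.

**Theorem 5.** *Suppose $|f''|\le Rf'$ on $[-1,1]$ with $R\ge1$, and let $N_R=(30000\,dR)^{d/2}$. With probability at least $1-\delta$,*

$$\mathrm{Reg}(T)\lesssim\sqrt{N_RV}+N_R\bar C.$$

**Comparison with previous works.** Since $\Psi(V,\bar C)\le2\rho(\sqrt V+\bar C)$, Corollary 4 is never worse than the bound of Yu et al. [2025] beyond logarithms. For each fixed $d$ it is better by a power of $\rho$. For $d\ge\log\rho$, Theorem 6 shows that their bound was already optimal up to logarithms when $C\ge1$.

For the logistic and exponential links with $BL\ge1$, we have $R=BL=\Theta(\log\rho)$. In fixed dimension, Theorem 5 therefore replaces the corruption term $\rho C$ of Kim et al. [2026] by $(\log\rho)^{d/2}C$, and it allows heavy tails. Their algorithm is faster and has a smaller leading stochastic term.

### 4.3 PROOF SKETCH

Consider the rounds with regret of order $\Delta$, and call an arm wide if its width exceeds $\Delta/\zeta$. A wide arm is informative even at slope $1/\rho$. Pulls of wide arms therefore cost about $\rho\zeta(\sqrt V+\bar C)$ in total.

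The other pulls fall into about $N=\zeta^{-d/2}$ classes. Within a class, one surviving parameter is nearly optimistic for every pull, up to a loss of one level. If that level is still high enough, the parameter overpredicts all these rewards, and Theorem 2 bounds the weight of the class. Otherwise the best arm is itself nearly optimistic, and Step 4 searches for it at a comparable cost.

These two cases contribute about $\sqrt{NV}+N\bar C$. Optimizing $\zeta$ gives $\Psi$. The argument is in the spirit of the eluder dimension [Russo and Van Roy, 2013]. The coverings adapt the convex approximation technique of Dudley [1974] and Bronshtein and Ivanov [1975].

## 5 LOWER BOUNDS

An instance has *budgets $(V,C)$* if $\sum_t\nu_t^2\le V$ and $\sum_t|c_t|\le C$ almost surely.

**Theorem 6.** *Let $\rho\ge1$, $V\ge0$, $C\ge1$ and $T\ge4d^2\rho^3(\sqrt V+C)$. Every algorithm, even one told $f$, $V$ and $C$, has an instance with budgets $(V,C)$ on which*

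$$\mathbb E\,\mathrm{Reg}(T)\ge c\,d\,\Psi(V,C)/\log T,$$

*where $c>0$ is an absolute constant.*

Together with Corollary 4, this gives the rate in the abstract. It also shows that the two costs are not additive. Take $d=2$, $C\ge\rho^{1/6}$ and $\sqrt V=\rho^{1/6}C$. Noise alone and corruption alone each cost $\widetilde O(\rho^{1/2}C)$, whereas together they cost $\widetilde\Theta(\rho^{7/12}C)$.

**Theorem 7.** *Fix $d$ and use the logistic link in its original units, with $S=BL$ sufficiently large. Let $N=(S/(32d\log S))^{d/2}$, $V\ge0$, $C\ge1$ and $T\ge N^2(\sqrt V+C)$. Every algorithm has an instance with budgets $(V,C)$ on which*

$$\mathbb E\,\mathrm{Reg}(T)\ge c\,(\sqrt{NV}+NC).$$

Hence both exponents of $R$ in Theorem 5 are optimal. These instances have Gaussian noise whose per-round variance grows with $V$. They do not conflict with asymptotic results for bounded per-round variance.

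The constructions build on spherical packings for nonlinear links [Dong et al., 2019, Li et al., 2022, Rajaraman et al., 2024] and on arm-dependent variances [Jia et al., 2024].

## 6 CONCLUSIONS AND DISCUSSIONS

We determined the joint dependence of the minimax regret on $d$, $\rho$, $V$ and $C$ in the model of Yu et al. [2025]. Several questions remain open.

- Can the rate be attained in time polynomial in both $d$ and $T$?
- Our lower bound assumes $C\ge1$. We do not claim that the second term of Theorem 1 is optimal.
- The main construction uses changing decision sets and arm-dependent variances. Without these features, smaller exponents may be possible.

# Appendix

## A PROOF OF THEOREM 2

Write $y_s=f_s(\theta^\circ)+\epsilon_s+c_s'$, so that $\sum_s|c_s'|\le\bar C$. Fix $\theta'$ and $\Delta$, and consider the test of $\theta^\circ$ against $\theta'$. Put

$$w_s=w_s(\Delta),\qquad X_s=\frac{w_s}{4\Delta}\Big(\frac\Delta2+\chi_s\epsilon_s\Big).$$

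The function $\psi$ is odd, nondecreasing and 1-Lipschitz, and $w_s/\Delta\le1/\bar C$. Hence

$$Q_t(\theta^\circ,\theta',\Delta)\ge\sum_{s\le t}|\chi_s|\psi(X_s)-\tfrac14 .$$

Given $\mathcal F_{s-1}$, the variable $X_s$ has mean $w_s/8$ and second moment at most $w_s/16$. Since $e^{-\psi(x)}\le1-x+x^2$ for all $x$, the process

$$\exp\Big(\sum_{s\le t}|\chi_s|\big(w_s/16-\psi(X_s)\big)\Big)$$

is a supermartingale. Ville's inequality and a union bound over $(\theta',\Delta)$ show that $\theta^\circ$ passes every test with probability at least $1-\delta/2$.

Now let $\theta\in\Theta_t$. The statistic $Q_{t-1}$ is antisymmetric in its two parameters, while $M_{t-1}$ is symmetric. Adding the tests for $(\theta,\theta^\circ)$ and $(\theta^\circ,\theta)$ gives $M_{t-1}\le16\beta$. Round $t$ adds at most $1\le\beta$. ∎

## B PROOF OF THEOREM 3

Work on the event of Theorem 2. Set

$$a_t=\langle\phi_t,\theta^\circ\rangle,\qquad a_t^*=J_t(\theta^\circ),\qquad r_t=f(a_t^*)-f(a_t),\qquad Z=\sqrt V+\bar C.$$

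Then $\mathrm{Reg}(T)\le2+\sum_tr_t$.

The *$\Delta$-weight* of a set $I$ of rounds is $\sum_{t\in I}w_t(\Delta)$. If it is at most $\Sigma$, Cauchy–Schwarz gives $|I|^2\le\Sigma(V/\Delta^2+\bar C|I|/\Delta)$. Therefore

$$\Delta|I|\le\sqrt{\Sigma V}+\Sigma\bar C.\tag{3}$$

### B.1 Epochs and anchors

Let $m_t$ be the affine dimension of $\Theta_t$. Let $v_t$ be the largest $m_t$-dimensional volume of a simplex with vertices in $\Theta_t$, with $v_t=1$ if $m_t=0$. An *epoch* consists of all rounds with a given value of $(m_t,\lfloor\log_2v_t\rfloor)$.

The square of $m_t!\,v_t(dT)^{m_t}$ is a positive integer Gram determinant, and it is at most $(2dT)^{2m_t}$. Hence there are $O(d^2\log(dT))$ epochs.

The *anchors* of an epoch are the vertices $\vartheta_0,\dots,\vartheta_m$ of a largest simplex in its last round. They lie in $\Theta_t$ throughout the epoch. They also form a barycentric spanner [Awerbuch and Kleinberg, 2008]: for $t$ in the epoch, every $\theta\in\Theta_t$ satisfies

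$$\theta=\vartheta_0+\sum_{i=1}^m\alpha_i(\theta)(\vartheta_i-\vartheta_0),\qquad|\alpha_i(\theta)|\le2.$$

Indeed, replacing $\vartheta_i$ by $\theta$ multiplies the volume by $|\alpha_i(\theta)|$. For an arm $x$, put $\hat x=(\langle x,\vartheta_i-\vartheta_0\rangle)_{i\le m}$. Then

$$\|\hat x\|_\infty\le W_t(x)\le4d\|\hat x\|_\infty.\tag{4}$$

The case $m=0$ is trivial in all the lemmas below. Call round $t$ *$\Delta$-informative* if some anchor $\vartheta$ of its epoch has $|f_t(\vartheta)-f(a_t)|\ge\Delta$.

**Lemma 8.** *In every round:*

*(i) $a_t^*-a_t\le2W_t(\phi_t)$.*

*(ii) Some anchor has $|\langle\phi_t,\vartheta\rangle-a_t|\ge W_t(\phi_t)/(8d)$.*

*(iii) Some anchor has $\langle\phi_t,\vartheta\rangle\le z_{t,n}$.*

*Moreover, for $\Delta\in\Lambda$, the $\Delta$-informative rounds have $\Delta$-weight $\lesssim1$. For every real $\Delta>0$, their number is $\lesssim Z/\Delta$.*

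*Proof.* We have $U_t(\phi_t)\ge u_t-g_t/(8d)$ and $U_t(\phi_t)-W_t(\phi_t)\le\ell_t$. Hence $W_t(\phi_t)\ge g_t/2$, and (i) follows from $a_t^*-a_t\le g_t/(8d)+W_t(\phi_t)$.

By (4), two anchors have inner products with $\phi_t$ that differ by at least $W_t(\phi_t)/(4d)\ge g_t/(8d)$. Both inner products are at most $u_t$. This proves (ii) and (iii).

For the weight bound, apply Theorem 2 to each anchor in the last round of its epoch. For the count, round $\Delta$ down to $\Lambda$ and use (3). If $\Delta<2^{1-n}$, the count is at most $T\le1/\Delta$. If $\Delta>2$, it is zero. ∎

### B.2 Covering the optimistic pairs

Fix $\zeta\in(0,1]$ and let $N=(150d/\zeta)^{d/2}$. Choose $\theta_t\in\Theta_t$ with $\langle\phi_t,\theta_t\rangle=U_t(\phi_t)$.

**Lemma 9.** *The rounds can be partitioned into $\lesssim N$ classes such that any $s,t$ in one class satisfy*

$$\langle\phi_s,\theta_t\rangle\ge U_s(\phi_s)-\zeta W_s(\phi_s)-\frac{g_s}{8dn}.$$

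*Proof.* It suffices to treat one epoch. If $m\le d-1$, apply Lemma 13 to the pairs $(\hat\phi_t,\alpha(\theta_t))$ with radius $6\sqrt d$ and accuracy $\zeta/(6d)$. By (4), this proves the claim with at most $dN$ classes.

Suppose $m=d$. Put the rounds with $\theta_t=0$ in a class of their own. Use coordinates in the basis $(\vartheta_i-\vartheta_0)_{i\le d}$. Let $b$ be the coordinate vector of $\vartheta_0$, and put $R_0=\|b\|_\infty$. Then $\theta_t$ has coordinates $q_t=b+\alpha(\theta_t)$. Write

$$q_t=\lambda_t\bar q_t,\qquad\lambda_t=\frac{\|q_t\|_\infty}{R_0+2}\in(0,1].$$

*Directions.* We have $\|\bar q_t-q_t\|_\infty=R_0+2-\|q_t\|_\infty\le4$. Thus $\bar q_t$ lies in $b+[-6,6]^d$ and on one of the $2d$ faces of the cube $[-R_0-2,R_0+2]^d$.

On each face, drop the constant coordinate and apply Lemma 13 in dimension $d-1$, with the same radius and accuracy as above. This gives at most $2d^2N$ classes within which $\langle\hat\phi_s,\bar q_s-\bar q_t\rangle\le\zeta W_s(\phi_s)$. Multiplying by $\lambda_t\le1$ yields

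$$\langle\phi_s,\theta_t\rangle\ge\frac{\lambda_t}{\lambda_s}U_s(\phi_s)-\zeta W_s(\phi_s).\tag{5}$$

*Scales.* Let $x\in D_s$ attain $\ell_s$. All its inner products with $\Theta_s$ lie in $[\ell_s,u_s]$. Hence $\|\hat x\|_\infty\le g_s$ and $|\langle x,\vartheta_0\rangle|=|\langle\hat x,b\rangle|\le dR_0g_s$. Since $U_s(\phi_s)$ also lies in $[\ell_s,u_s]$,

$$|U_s(\phi_s)|\le(dR_0+1)g_s.$$

Subdivide each class by placing $\log\lambda_t$ in intervals of length $1/(16dn(dR_0+1))$. Within a subclass, $|\lambda_t/\lambda_s-1|\,|U_s(\phi_s)|\le g_s/(8dn)$. With (5), this proves the inequality.

It remains to count the intervals. If $R_0\ge4$, the range of $\log\lambda_t$ has length at most $\log\frac{R_0+2}{R_0-2}\le8/R_0$. If $R_0<4$, then $1/(dT)\le\|\theta_t\|\le2d\|q_t\|_\infty$, so its length is at most $\log(12d^2T)$. In both cases $\lesssim1$ intervals suffice. ∎

### B.3 The search

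Fix $\Delta,\mu\in\Lambda$. Call an arm *wide* in round $t$ if $W_t(x)>\mu/\zeta$.

**Lemma 10.** *Consider the rounds with mode $(\Delta,\mu)$ in which $\theta^\circ$ is awake at level $j_t$ and $A_{t,j_t}$ has no wide arm. Their $\Delta$-weight is $\lesssim N$.*

*Proof.* We first show that $\pi_t\ge1/N$ in these rounds. For each awake $\theta$, choose a best arm $x_\theta\in D_t$. By (2), $J_t(\theta)>z_{t,j_t}$, so $x_\theta\in A_{t,j_t}$.

By (4), the points $\alpha(\theta)+(\zeta/\mu)\hat x_\theta$ lie in $[-3,3]^m$. Cover this set by at most $N$ cubes of side $2\sqrt{\zeta/d}$. If $\theta$ and $\theta'$ fall in one cube, the inequality $4\langle a,b\rangle\le\|a+b\|^2$ gives

$$\mu\ge\langle x_\theta-x_{\theta'},\theta-\theta'\rangle\ge J_t(\theta)-\langle x_{\theta'},\theta\rangle.$$

So one arm serves every parameter in the heaviest cube, and $\pi_t\ge1/N$.

Now let $I$ contain all rounds with mode $(\Delta,\mu)$ in which $\theta^\circ$ is awake at level $j_t$. Step 4 preserves total mass, so the mass of $\theta^\circ$ never exceeds $1$. Taking logarithms and using $x\le-\log(1-x)\le2x$ on $[0,\frac12]$ gives

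$$\frac12\sum_{t\in I}w_t(\Delta)\pi_t\le\log|\Theta_1|+\sum_{t\in I}w_t(\Delta)\mathbf 1\{\phi_t\text{ serves }\theta^\circ\}.$$

If $\theta^\circ$ is awake and served, then $f(a_t)\ge f(z_{t,j_t})+\Delta$. Such a round is $\Delta$-informative by Lemma 8(iii). The right side is therefore $\lesssim1$. ∎

### B.4 Counting rounds with large regret

Call round $t$ *$(\Delta,\mu)$-regular* if

$$f(z)-f(z-\mu)\le\Delta\quad\text{whenever }z\le a_t^*\text{ and }f(z)\ge f(a_t^*)-2\Delta.$$

**Lemma 11.** *Outside a further event of probability $\delta/2$, all $\Delta,\mu,\zeta\in\Lambda$ satisfy*

$$\Delta\,\#\{t\text{ regular}:r_t>4\Delta\}\lesssim\sqrt{NV}+N\bar C+\Delta\,\#\{t:\phi_t\text{ is wide}\}.$$

*Proof.* Let $j_t^*$ be the least $j\in[n]$ for which $\theta^\circ$ satisfies (2), or $n+1$ if there is none. It is determined before the draws of round $t$. Call the round *borderline* if $j_t\ge j_t^*-1$.

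*Rounds that are not borderline.* Let $s$ be such a round, and suppose that it is regular, $r_s>4\Delta$, and $\phi_s$ is not wide. Condition (2) fails at level $j_s+1\le n$, so

$$f(z_{s,j_s+1})>f(a_s^*-\mu)-\Delta\ge f(a_s^*)-2\Delta.$$

Let $t$ be the last round in the class of $s$ from Lemma 9. Then $\langle\phi_s,\theta_t\rangle\ge z_{s,j_s+1}-\mu$. Regularity at $z=\min\{z_{s,j_s+1},a_s^*\}$ gives

$$f_s(\theta_t)\ge f(a_s^*)-3\Delta\ge f(a_s)+\Delta.$$

By Theorem 2, such rounds have $\Delta$-weight at most $17\beta$ in each class. By (3), $\Delta$ times their number is $\lesssim\sqrt{NV}+N\bar C$.

*Borderline rounds.* Call $t$ a *search round* if $j_t=j_t^*$ and one of the following holds:

- $A_{t,j_t^*}$ has a wide arm and the mode is "width";
- $A_{t,j_t^*}$ has no wide arm and the mode is $(\Delta,\mu)$.

If $\Theta_t$ is empty, declare the round neither borderline nor a search round. Conditionally on the history before the draws, a round is borderline with probability at most $2^{2-j_t^*}$. If $j_t^*\le n$, it is a search round with probability at least $2^{-j_t^*}/(2n^2)$. Thus

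$$\mathbb P_t(\text{borderline})\le8n^2\,\mathbb P_t(\text{search})+1/T.$$

For adapted indicators $I_t$ with conditional means $p_t$, both $\exp\sum(I_t-2p_t)$ and $\exp\sum(p_t/2-I_t)$ are supermartingales. Markov's inequality and a union bound over $\Lambda^3$ give, with probability at least $1-\delta/2$,

$$\#\text{borderline}\le32n^2\,\#\text{search}+O(n^2\log(n/\delta)).$$

Every search round either plays a wide arm or is covered by Lemma 10. Applying (3) completes the proof. ∎

### B.5 Choosing the accuracy

Put

$$\eta_*=\max\Big\{\rho^{-\frac4{d+4}},\ \Big(\frac{\bar C}{\rho Z}\Big)^{\frac2{d+2}}\Big\}\in[1/\rho,1].\tag{6}$$

With $\Psi=\Psi(V,\bar C)$, substitution gives

$$\Psi/2\le\rho\eta_*Z\le\Psi,\qquad\eta_*^{-d/4}\sqrt V+\eta_*^{-d/2}\bar C\le\Psi.$$

Rounds with $r_t\le4/T$ contribute at most $4$. It therefore suffices to show, for each $\Delta\in\Lambda$, that the rounds with $r_t\in(4\Delta,8\Delta]$ contribute $\lesssim\Psi$. There are three cases.

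- **$\eta_*>1/(150d)$.** By Lemma 8(i) and (ii), these rounds are $\Delta/(4d\rho)$-informative. They contribute $\lesssim\rho Z\lesssim\Psi$.
- **$\eta_*<1/T$.** Then $\Psi\ge\eta_*^{-d/2}\ge T$, and the claim is trivial.
- **Otherwise.** Choose $\zeta\in\Lambda\cap[150d\eta_*,300d\eta_*]$ and $\mu=\Delta$. Then $N\le\eta_*^{-d/2}$, and every round is regular because $f$ is 1-Lipschitz. By Lemma 8(ii), a wide pull is $\Delta/(8d\rho\zeta)$-informative. Lemma 11 bounds the contribution by $\lesssim\sqrt{NV}+N\bar C+\rho\zeta Z\lesssim\Psi$. ∎

## C PROOF OF THEOREM 5

We may assume $R\le T/200$, since otherwise $N_R\ge T$. Choose $\mu\in\Lambda\cap(\frac1{100R},\frac1{50R}]$ and $\zeta=\mu/2\in\Lambda$. No arm is wide, because all widths are at most $2$. Also $N\le N_R$.

On $[-1,1]$, self-concordance gives

$$|f'(z)-f'(z')|\le R|f(z)-f(z')|,\qquad f'(z')\le e^{R|z-z'|}f'(z).$$

Consider the rounds with $r_t\in(4\Delta,8\Delta]$.

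Suppose first that $f'(a_t^*)\le16R\Delta$. Every $z\ge-1$ in the definition of regularity then has $f'(z)\le18R\Delta$, so $f(z)-f(z-\mu)\le18R\Delta\mu e^{R\mu}\le\Delta$. The round is regular. By Lemma 11, such rounds contribute $\lesssim\sqrt{N_RV}+N_R\bar C$.

Now suppose $f'(a_t^*)>16R\Delta$. On the interval

$$I=\{z\in[-1,1]:|f(z)-f(a_t^*)|\le9\Delta\},$$

any two slopes are within a factor $25/7<4$. Lemma 8 gives an anchor whose inner product $z$ with $\phi_t$ satisfies $|z-a_t|\ge(a_t^*-a_t)/(16d)$.

If $z\notin I$, then $|f(z)-f(a_t)|\ge\Delta$. If $z\in I$, then $|f(z)-f(a_t)|\ge r_t/(64d)$. Either way the round is $\Delta/(16d)$-informative, so these rounds contribute $\lesssim Z$. Summing over $\Delta\in\Lambda$ proves the theorem. ∎

## D PROOFS OF THEOREMS 6 AND 7

**Lemma 12.** *Let $m,P\ge1$ be integers with $Pm\le d-1$. Let $\eta\in(0,1]$, $h=\eta/32$ and $N=\lceil\eta^{-(m+1)/2}\rceil$. Suppose that $f$ is increasing on $[-1,1]$ and*

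$$\min\{f(h)-f(0),\,f(0)-f(-h)\}\ge\gamma,\qquad f(-h)-f(-1)\le\delta_1,\qquad f(h)-f(-1)\le\delta_2.$$

*Let $C>0$, and let $H$ be a positive integer with $2HPN\le T$ and*

$$16H\le\min\Big\{\frac{\max(\sqrt{PV},PC)}{\delta_1},\ \frac{\max(\sqrt{PNV},PNC)}{\delta_2}\Big\}.$$

*Then every algorithm has expected regret at least $\gamma H/8$ on some instance with link $f$ and budgets $(V,C)$.*

*Proof.* **Geometry.** The unit sphere of $\mathbb R^m$ contains at least $\eta^{-(m-1)/2}$ points at pairwise distance at least $\sqrt\eta$. To see this, lift a maximal separated subset of the unit ball of $\mathbb R^{m-1}$. Their pairwise inner products are at most $1-16h$.

Combine these directions with the radii $\frac12,\frac12-4h,\frac12-8h,\dots$ that are at least $\frac14$. There are at least $2/\eta$ such radii, so we can keep $N$ pairs of a radius and a direction. Copy them into $P$ orthogonal blocks of $\mathbb R^{d-1}$. List all $PN$ pairs $(s_a,\xi_a)$ by nonincreasing radius, and define

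$$x_a=(2h-s_a,\ \xi_a/2),\qquad\theta_a=(1/2,\ s_a\xi_a),\qquad\theta_0=(1/2,\ 0).$$

These vectors have norm at most $1$. They satisfy

$$\langle x_a,\theta_a\rangle=h,\qquad\langle x_a,\theta_b\rangle\le-h\quad\text{if }b>a\text{ or }b=0.$$

**Instances.** Phase $a$ lasts $2H$ rounds and offers $\{0,x_a\}$. After the last phase, only $0$ is offered. The first $H$ pulls of nonzero arms have noise $\mathcal N(0,V/H)$, and all other pulls are noiseless.

Instance $0$ has parameter $\theta_0$ and no corruption. Each nonzero pull costs at least $\gamma$ there. We may therefore assume that, on instance $0$, the algorithm makes at most $H$ such pulls with probability at least $7/8$.

Instance $b$ has parameter $\theta_b$. Stop the history at the end of phase $b$ or just before the reward of the $(H+1)$-st nonzero pull, whichever comes first. Until then, the mean rewards of instances $0$ and $b$ differ only on two types of pulls:

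1. Pulls of an earlier arm in the block of $b$, where they differ by at most $\delta_1$.
2. Pulls of $x_b$, where they differ by at most $\delta_2$.

Under instance $0$ and for uniform $b$, the expected numbers of these pulls are at most $H/P$ and $H/(PN)$.

In instance $b$, the adversary cancels the mean difference on type 1 if $PC\ge\sqrt{PV}$. It cancels the difference on type 2 if $PNC\ge\sqrt{PNV}$. It stops when the next cancellation would exceed its budget.

**Change of measure.** First ignore the budget, and let $\mathbb P_b$ be the resulting law of the stopped history. Average over $b$. By the choice of $H$, each cancelled type has expected cost at most $C/16$ under $\mathbb P_0$. Each uncancelled type adds at most $1/512$ to $\mathrm{KL}(\mathbb P_0\|\mathbb P_b)$.

Let $G_b$ be the event that phase $b$ ends with at most $H$ nonzero pulls in total and with cancellation cost at most $C$. Markov's inequality shows that the average of $\mathbb P_0(G_b)$ is at least $3/4$. Pinsker's inequality then gives some $b$ with $\mathbb P_b(G_b)\ge5/8$.

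On $G_b$ the budget never binds, so the same probability bound holds against the actual adversary. On this event the algorithm pulls $0$ at least $H$ times in phase $b$, at a cost of at least $\gamma$ each. ∎

**Proof of Theorem 6.** Below, $c>0$ denotes an absolute constant that may change from line to line. One round with arms $\pm e_1$, parameter $\pm e_1$ and the identity link forces expected regret $1$. We may therefore ignore the rounding of $H$ to an integer.

For $\eta\ge1/\rho$, use the link with

$$f'(z)=\rho^{-1}+(1-\rho^{-1})(1-|z|/h)_+.$$

It admits $\gamma=\eta/64$, $\delta_1=1/\rho$ and $\delta_2=2\eta$. Lemma 12 gives the lower bound

$$c\min\big\{\rho\eta(\sqrt{PV}+PC),\ \sqrt{PNV}+PNC\big\}.\tag{7}$$

Both applications below have $N\le2\rho^2$, so the assumed horizon is long enough.

First take $P=1$, $m=d-1$ and $\eta=\eta_*$ from (6), with $C$ in place of $\bar C$ and $Z=\sqrt V+C$. If the first term attains the maximum in (6), then $\sqrt N\ge\rho\eta_*$. If the second does, then $NC\ge\rho\eta_*Z$. In both cases (7) is at least $c\,\Psi(V,C)$. This proves the theorem when $d<16\log(4T)$.

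Now let $d\ge16\log(4T)$. Since $\Psi\le2\rho Z$, it suffices to prove the two lower bounds $cd\rho C/\log T$ and $cd\rho\sqrt V$.

For the first, use (7) with $m=1+\lfloor\log\rho\rfloor$, $P=\lfloor(d-1)/m\rfloor$ and $\eta=\rho^{-2/(m+3)}$. Then $\eta\ge e^{-2}$, $N\ge\rho\eta$ and $P\ge cd/\log T$.

For the second, let $H=\lfloor d\rho\sqrt V/8\rfloor$. Offer the arms $\{\pm d^{-1/2}\}^d$ for $H$ rounds with noise $\mathcal N(0,V/H)$, and afterwards only a noiseless zero arm. Draw $\theta^*$ uniformly from the same hypercube. Use the link with $f(0)=0$ and

$$f'(z)=\rho^{-1}+(1-\rho^{-1})(2z-1)_+.$$

Call a pull a *hit* if $\langle\phi_t,\theta^*\rangle>1/2$. Every other pull in these $H$ rounds costs at least $1/4$. Before the first hit, the observations are those of the linear link $z/\rho$. We may therefore compute the probability $p$ of a hit in that linear model.

There, flipping one coordinate of $\theta^*$ changes each mean by $2/(d\rho)$. Independence of the coordinates bounds the mutual information with the history $\mathcal H$ by

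$$I(\theta^*;\mathcal H)\le\sum_iI(\theta_i^*;\mathcal H\mid\theta^*_{-i})\le dH\,\frac{(2/(d\rho))^2}{2V/H}\le\frac d{32}.$$

If $\mathcal H$ were independent of $\theta^*$, Hoeffding's inequality would bound the probability of a hit by $He^{-d/8}\le e^{-d/16}/4$. Data processing thus gives

$$p\,(d/16+\log4)\le d/32+\log2.$$

Hence $p\le1/2$, and the expected regret is at least $H/8$. ∎

**Proof of Theorem 7.** Rescale the vectors but not the rewards, so that $f(z)=1/(1+e^{-Sz})$. Apply Lemma 12 with $P=1$, $m=d-1$ and $h=d\log S/S$. For large $S$, we may take $\gamma=1/4$, $\delta_2=1$ and $\delta_1=S^{-d}\le1/\lceil N\rceil$. Then $H=\lfloor\max(\sqrt{NV},NC)/16\rfloor$ is positive and admissible, which gives the claim. ∎

## E AUXILIARY LEMMAS

**Lemma 13.** *Let $m\ge1$ and $\xi\in(0,1]$. Consider any family of pairs $(y_s,\alpha_s)\in\mathbb R^m\times\mathbb R^m$ whose second components lie in a ball of radius $r$. It can be partitioned into at most $m(25/\xi)^{(m+1)/2}$ classes such that, within each class,*

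$$\langle y_s,\alpha_s-\alpha_t\rangle\le\xi r\|y_s\|.$$

*Proof.* We may assume that the ball is the unit ball and that $\|y_s\|=1$, replacing any zero $y_s$ by a unit vector. Choose $\lambda_s\ge1$ so that $q_s=\alpha_s+\lambda_sy_s$ has norm $2$.

A volume comparison in a spherical shell shows that the sphere of radius $2$ has a $\sqrt\xi$-net of size at most $2m(5/\sqrt\xi)^{m-1}$. Label the pair $s$ by a net point $p$ with $\|p-q_s\|\le\sqrt\xi$ and by the integer $\lfloor\|p-\alpha_s\|^2/\xi\rfloor$. The integer takes at most $10/\xi$ values, which gives the stated number of classes.

For $s,t$ with the same label, put $v=\alpha_s-\alpha_t$. Then

$$\xi\ge\|p-\alpha_t\|^2-\|p-\alpha_s\|^2=\|v\|^2+2\langle p-q_s,v\rangle+2\lambda_s\langle y_s,v\rangle\ge-\xi+2\lambda_s\langle y_s,v\rangle.$$

Since $\lambda_s\ge1$, we conclude that $\langle y_s,v\rangle\le\xi$. ∎
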